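\documentclass{article}
\usepackage{parskip}
\usepackage[margin=70pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\E}{\operatorname{E}}
\newcommand{\C}{\mathbb C}
\newcommand{\V}{\mathcal V}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\re}{\operatorname{Re}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Estimating the mean faster than the central limit theorem rate under space varying long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We ask how accurately the mean of a sequence of random processes with space varying long memory can be estimated at a site $t$ when the memory function $d$, $1/2<d<1$, and the covariances are known. The sample mean has variance of order $n^{1-2d(t)}$, which is optimal for a single series. For finitely many sites we show that the least variance of a linear unbiased estimator, which is the minimax risk in the Gaussian case, has exact order $n^{-(2\kappa-1)(2d(t)-1)}$. Here $\kappa$ is a controllability index built from $e^{2\pi id}$ and the covariance of the innovations. This holds for every covariance in the case of fractional noise, and under a rank condition for power coefficients. With white measurement noise the exact order is $(n\ln^{2\kappa-2}n)^{1-2d(t)}$. We also find the exact order for arbitrary innovation processes when $d$ takes two values and there is no noise. For a non-constant Lipschitz $d$ on an interval, one common shock with a positive Lipschitz loading, and Ornstein--Uhlenbeck noise, the gain over the sample mean is a power of $n$ determined by an obstacle problem in a half-plane.
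\end{abstract}

\section{Introduction}

A stationary sequence whose autocovariance at lag $h$ is of order $h^{1-2d}$, $1/2<d<1$, has long memory. The average of $n$ consecutive terms then has variance of order $n^{1-2d}$ instead of $n^{-1}$. Beran \cite{beran} gives an account of the statistical consequences.

For a single series this loss cannot be blamed on the sample mean. Adenstedt \cite{aden} showed that, for fractional noise and related sequences, the best linear unbiased estimator of the mean has variance of the same order. The asymptotic efficiency of the sample mean is in fact above $98\%$ (see Samarov and Taqqu \cite{st}, and Ginovyan \cite{gin} for a recent survey).

Characiejus and Ra\v ckauskas \cite{cr13} let the memory depend on a space variable. As a model for functional data they proposed
\[
X_k(t)=\sum_{j=0}^\infty (j+1)^{-d(t)}\varepsilon_{k-j}(t),\qquad t\in S,
\]
with independent and identically distributed random processes $\varepsilon_k$. They proved a central limit theorem in which the partial sums are divided by $n^{3/2-d(t)}$ at the site $t$. Related limit theorems with operator normalization are in \cite{rs,cr14,duker}, and Durand and Roueff \cite{dr} treat the fractional ARIMA version of the model.

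These limit theorems describe the error of the sample mean. They leave open whether their normalization measures the information that the data contain about the mean. We show that in general it does not, and we know of no earlier result of this kind. Let $v_n(t)$ be the least variance of a linear unbiased estimator of the mean at $t$, based on $n$ consecutive observations at all sites. For Gaussian data it is the minimax risk over all estimators. As in \cite{aden}, the second-order structure is known, and we assume $1/2<d<1$ throughout. We treat the power coefficients above and the coefficients of fractional noise.

Theorem \ref{thm:finite} concerns finitely many sites. It gives
\[
v_n(t)\asymp n^{-(2\kappa(t)-1)(2d(t)-1)}
\]
with an explicit integer $\kappa(t)$, so the optimal rate is an odd power of the rate of the central limit theorem. For fractional noise this holds for every covariance of the innovations, while for power coefficients we need a rank condition. If $q$ sites with distinct memory are driven by $r$ common shocks, then $\kappa(t)=\lceil q/r\rceil$ for almost all loadings. The mean of a long memory sequence can therefore be estimated faster than the mean of an independent sample. The theorem also describes the transition to the rate $(n\ln^{2\kappa(t)-2}n)^{1-2d(t)}$, which holds for every covariance when white noise of fixed variance is added.

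Theorem \ref{thm:step} allows arbitrary $S$ and innovations of infinite rank, for a step function $d$ and no noise. If $d$ takes two values, the optimal rate is either that of the sample mean or its cube. One of the examples simulated in \cite{cr13} has Wiener innovations, with $d=0.6$ on $[0,1/2)$ and $d=0.7$ on $[1/2,1]$. At $t=1/2$ the sample mean has variance of order $n^{-0.4}$, whereas $v_n(1/2)\asymp n^{-1.2}$.

Theorem \ref{thm:cont} concerns a non-constant Lipschitz $d$ on $[0,1]$ and one common shock with a positive Lipschitz loading. Here the gain remains a power of $n$ when Ornstein--Uhlenbeck noise is added, and we identify the exponent.

The reason for the gain is as follows. The remote past of the innovations adds to each series an almost constant term, which is confounded with the mean. Sites with different memory see the same past through different weights, so time differences of the data, which do not involve the mean, reveal part of it. For rational spectral densities of low rank, finitely many observations satisfy exact linear relations (see \cite{clp}). Our rates do not come from such relations: under the rank condition the covariance matrix of the sample is nonsingular for every $n$.

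The tools are classical. Minimizing the variance is a problem of Hermite--Pad\'e type, and continuing the remainder through successive sheets is familiar from Nikishin systems \cite{ns}. Our kernels are modelled on Stieltjes' indeterminate moment problem, the integral representation of Mittag-Leffler functions, and Ingham's product \cite{ing}. The use of potential theory to quantify extrapolation from noisy values is reviewed by Trefethen \cite{tref}.

Section \ref{sec:pre} sets up the problem. Section \ref{sec:fin} treats memory functions with finitely many values, and Section \ref{sec:cont} treats continuously varying memory.

\section{Some preliminaries}\label{sec:pre}

Let $S$ be a set and $d:S\to(1/2,1)$. Let $\{\varepsilon_k\}$ and $\{\zeta_k\}$ be two independent sequences of independent and identically distributed real random processes on $S$ with zero means and finite variances. We observe
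\[
Y_k(t)=m(t)+X_k(t)+\eta\zeta_k(t),\qquad X_k(t)=\sum_{j=0}^\infty a_j(d(t))\varepsilon_{k-j}(t),
\]
for $1\le k\le n$ and $t\in S$. The function $m:S\to\mathbb R$ is unknown, $0\le\eta\le1$ is the noise level, and the coefficients are either
\[
\text{(P)}\quad a_j(d)=(j+1)^{-d}\qquad\text{or}\qquad\text{(F)}\quad a_j(d)=\frac{\Gamma(j+1-d)}{\Gamma(j+1)\Gamma(1-d)}.
\]
We write $v_n(t)$ for the infimum of the variances of finite linear combinations of the observations that have expectation $m(t)$ for every $m$. The letters $c,C$ denote positive constants that do not depend on $n$, and $\asymp$ means that the ratio of the two sides lies between two such constants.

We begin with a standard duality. Its second part is the method of the hardest one-dimensional subproblem (see \cite{don}).

\begin{prp}\label{prp:dual}
Put $Y_k^0=Y_k-m$, and let $\mathcal L_n$ be the closed span in $L^2$ of the differences $Y_k(s)-Y_l(s)$, $1\le k,l\le n$, $s\in S$. Then
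\[
v_n(t)=\operatorname{dist}^2(Y_1^0(t),\mathcal L_n)=\max\{|\E ZY_1^0(t)|^2:\ \E Z^2\le1,\ Z\perp\mathcal L_n\}.
\]
If the observations are Gaussian, then $v_n(t)=\inf_T\sup_m\E(T-m(t))^2$, where $T$ runs over all measurable functions of the observations.
\end{prp}
\begin{proof}
The unbiased linear estimators are the sums of $Y_1(t)$ and a finite combination of differences. This gives the first assertion. If $v_n(t)>0$, let $Z$ be the normalized residual of $Y^0_1(t)$ with respect to $\mathcal L_n$. Then $h(s)=\E ZY_k^0(s)$ does not depend on $k$, and $h(t)^2=v_n(t)$. In the Gaussian case the law with mean $\theta h$ has density $\exp(\theta Z-\theta^2/2)$ with respect to the law with mean zero. Estimating $\theta h(t)$ in this family amounts to estimating it from one $N(\theta,1)$ observation, for which the minimax risk is $h(t)^2$.
\end{proof}

Next we describe the transfer function $a(z;d)=\sum_ja_j(d)z^j$. In what follows $w$ is a point of the Riemann surface of the logarithm, and $we^{i\varphi}$ is obtained by adding $\varphi$ to its argument.

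\begin{prp}\label{prp:tf}
Let $\delta=1-d$.
\begin{enumerate}[(i)]
\item We have $a(e^{-w};d)=w^{-\delta}b(w;d)$, where $b$ is holomorphic on the part $0<|w|<1$ of the surface and has a non-zero limit as $w\to0$ with bounded argument. In case (F) the function $b$ is single-valued.
\item We have $|a(e^{i\theta};d)|\asymp|\theta|^{-\delta}$ for $0<|\theta|\le\pi$.
\item The series $\sum_j\sup_{d\in K}|a_j^{\rm P}(d)-\Gamma(1-d)a_j^{\rm F}(d)|$ converges for every compact subset $K$ of the strip $1/2<\re d<1$.
\end{enumerate}
\end{prp}
\begin{proof}
In case (F), $a(z;d)=(1-z)^{-\delta}$. In case (P), $za(z;d)$ is the polylogarithm $\operatorname{Li}_d(z)$, and $\operatorname{Li}_d(e^{-w})-\Gamma(\delta)w^{-\delta}$ is holomorphic in the disc $|w|<2\pi$ by \cite[(25.12.12)]{nist}. This proves (i).

In the identity $(1-z)a(z;d)=1-\sum_{j\ge1}(a_{j-1}-a_j)z^j$ the differences are positive and sum to one. Hence this function is continuous on the closed unit disc and vanishes only at $1$. Together with (i) this gives (ii). Stirling's formula shows that the terms in (iii) are $O(j^{-3/2})$.
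\end{proof}

The next proposition extends the order of magnitude in Adenstedt's theorem to sites that have a shock of their own.

\begin{prp}\label{prp:own}
If $\varepsilon_0(t)$ is not in the closed span of $\{\varepsilon_0(s):d(s)\ne d(t)\}$, then $v_n(t)\asymp n^{1-2d(t)}$ uniformly in $\eta$. The sample mean attains this order.
\end{prp}
\begin{proof}
Write an estimator as $\sum_s\sum_{k=0}^{n-1}p_{s,k}Y_{n-k}(s)$ and put $p_s(z)=\sum_kp_{s,k}z^k$. It is unbiased if and only if $p_t(1)=1$ and $p_s(1)=0$ for $s\ne t$. The contribution of $X$ to its variance is
\begin{equation}\label{eq:var}
\frac1{2\pi}\int_{-\pi}^\pi\E\Big|\sum_sp_s(e^{i\theta})a(e^{i\theta};d(s))\varepsilon_0(s)\Big|^2\,\mathrm d\theta .
\end{equation}
Let $\delta=1-d(t)$ and $D_n(z)=1+z+\dots+z^{n-1}$. Since $\delta<1/2$, we have $\int|\theta|^{\pm2\delta}|D_n|^2\,\mathrm d\theta\le Cn^{1\mp2\delta}$. The sample mean has $p_t=D_n/n$, and the upper bound follows.

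For the lower bound choose $Z\in L^2$ such that $h(s)=\E Z\varepsilon_0(s)$ equals $1$ at $t$ and vanishes when $d(s)\ne d(t)$. Put $G=\sum_sh(s)p_s$. By the Cauchy--Schwarz inequality, \eqref{eq:var} is at least $c\int|\theta|^{-2\delta}|G|^2\,\mathrm d\theta$. This is at least $cn^{2\delta-1}$, because $1=G(1)=(2\pi)^{-1}\int G\overline{D_n}\,\mathrm d\theta$.
\end{proof}

\section{The optimal rate for finitely many memory parameters}\label{sec:fin}

Before stating the result we define the index that governs it. Let $S=\{1,\dots,q\}$. Write $\varepsilon_k=\Lambda\xi_k$, where $\Lambda$ is a real $q\times r$ matrix of rank $r$ and $\xi_k$ has identity covariance matrix. Put
\[
U=\operatorname{diag}\big(e^{2\pi id(s)}\big),\qquad \V_l=\operatorname{range}\,[\Lambda,U\Lambda,\dots,U^{l-1}\Lambda]\subset\C^q,\qquad \V_0=\{0\}.
\]
In control theory $\V_l$ is the space of states that the pair $(U,\Lambda)$ can reach in $l$ steps. By the Cayley--Hamilton theorem $\V_q$ is invariant under $U$. Hence it is spanned by the columns of $\Lambda$ multiplied by the indicators of the level sets of $d$. If $\E\varepsilon_0^2(t)>0$, we can therefore define
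\[
\kappa(t)=\min\{l:\ \text{some } h\in\V_l \text{ has } h(t)\ne0 \text{ and } h(s)=0 \text{ whenever } d(s)\ne d(t)\}\le q .
\]
We call the model \emph{regular} if, for some $\kappa\ge1$,
\begin{equation}\label{eq:reg}
\dim\V_{\kappa-1}=(\kappa-1)r,\qquad \V_{\kappa-1}\text{ contains no eigenvector of }U,\qquad \V_\kappa=\C^q .
\end{equation}
In that case $\kappa(t)=\kappa$ for all $t$.

\begin{thm}\label{thm:finite}
Suppose that $S$ is finite, $\zeta_0$ has identity covariance matrix and $\E\varepsilon_0^2(t)>0$. Put $\ell=\min\{n,\ln(n/\eta)\}$, with $\ell=n$ if $\eta=0$. Then
\begin{equation}\label{eq:rate}
v_n(t)\asymp\big(n\,\ell^{\,2\kappa(t)-2}\big)^{1-2d(t)},\qquad n\ge3,
\end{equation}
in each of the following cases:
\begin{enumerate}[(i)]
\item coefficients (F) and any $\Lambda$, uniformly in $0\le\eta\le1$;
\item coefficients (P) and a regular model, uniformly in $0\le\eta\le1$;
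\item coefficients (P), any $\Lambda$ and fixed $\eta>0$.
\end{enumerate}
In each case there are linear unbiased estimators $\hat m_n$ with variance of order \eqref{eq:rate} such that $(\hat m_n-m(t))/\sqrt{\operatorname{Var}\hat m_n}$ converges in distribution to $N(0,1)$.
\end{thm}

\begin{remark}\label{rem:gen}
Suppose the values $d(s)$ are distinct. If $r=1$ and $\Lambda$ has no zero entry, Vandermonde's determinant shows that \eqref{eq:reg} holds with $\kappa=q$.

For general $r$, \eqref{eq:reg} holds with $\kappa=\lceil q/r\rceil$ for almost every $\Lambda$. Indeed, the conditions say that certain minors, which are polynomials in $\Lambda$, do not vanish. It is enough to satisfy each of them with one complex matrix. Take the columns $U^{jl}(1,\dots,1)\T$, $0\le j<r$. Then $\V_l$ consists of the values at the points $e^{2\pi id(s)}$ of polynomials of degree less than $lr$. The choice $l=\kappa-1$ gives the first two conditions, and $l=\kappa$ gives the third.
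\end{remark}

\begin{remark}
We do not determine the exact order for coefficients (P) without noise in every non-regular model. However, $v_n(t)$ increases with $\eta$, so case (iii) and Proposition \ref{prp:own} give a criterion for every finite model. The sample mean has the optimal order at $t$ if and only if $\kappa(t)=1$. This means that $\varepsilon_0(t)$ is not a linear combination of the innovations at sites with a different memory parameter.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
If $\kappa(t)=1$, then \eqref{eq:rate} is Proposition \ref{prp:own}. Suppose $\kappa=\kappa(t)\ge2$ and put
\[
\alpha=2\kappa-1,\qquad \delta=1-d(t),\qquad \Delta=\operatorname{diag}(1-d(s)).
\]
Let $0<\delta_-\le\delta_+<1/2$ be the extreme eigenvalues of $\Delta$, and let $e_t$ be the $t$th coordinate vector.

We identify an estimator with the vector polynomial $p=(p_s)$ of degree less than $n$. Unbiasedness means $p(1)=e_t$. With $A(z)=\operatorname{diag}(a(z;d(s)))\Lambda$, the variance is
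\[
Q(p)=\frac1{2\pi}\int_{-\pi}^\pi\big(|p\T A|^2+\eta^2|p|^2\big)(e^{i\theta})\,\mathrm d\theta .
\]
We may allow complex coefficients, since taking their real parts preserves unbiasedness and does not increase $Q$. The proof has three parts:
\begin{enumerate}[(a)]
\item the lower bound in cases (i) and (ii);
\item the construction of an estimator in cases (i) and (ii);
\item case (iii) and the central limit theorem.
\end{enumerate}

We regard $p$ and $A$ also as functions of $w$, where $z=e^{-w}$. The unit circle corresponds to the points $w=i\theta$ with argument $\pm\pi/2$. By Proposition \ref{prp:tf}, $A(w)=w^{-\Delta}B(w)\Lambda$, where $B(w)$ is a function of $\Delta$ with an invertible limit $B_0$ at zero. Thus
\begin{equation}\label{eq:K}
K_l(w):=w^\Delta\big[A(w),A(we^{2\pi i}),\dots,A(we^{2\pi i(l-1)})\big]\longrightarrow B_0[\Lambda,U\Lambda,\dots,U^{l-1}\Lambda]
\end{equation}
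as $w\to0$ with bounded argument.

Let $\mathcal N=\{\psi:\psi\T\V_{\kappa-1}=0\}$, and let $\mathcal W$ be the smallest $\Delta$-invariant subspace containing $\mathcal N$. The annihilator of $\mathcal W$ is spanned by the eigenvectors of $\Delta$ that lie in $\V_{\kappa-1}$. These all vanish at $t$, by the definition of $\kappa(t)$. Hence $e_t\in\mathcal W$, and $\mathcal W=\C^q$ in a regular model. Parts (a) and (b) rest on the following proposition.

\begin{prp}\label{prp:sec}
In cases (i) and (ii) there is $\rho\in(0,1)$ such that the following hold on $\Omega=\{0<|w|\le\rho,\ |\arg w|\le2\pi q\}$.
\begin{enumerate}[(1)]
\item The range of $K_q(w)$ is $\V_q$.
\item There are $h\in\V_q$ with $h(t)=1$ and $\Delta h=\delta h$, and a bounded holomorphic $f$, such that $K_\kappa(w)f(w)=h$.
\item For every $\psi\in\mathcal N$ there is a bounded holomorphic $\mathcal W$-valued function $\psi(w)$ such that $\psi(w)\T K_{\kappa-1}(w)=0$ and $\psi(w)\to B_0^{-1}\psi$ as $w\to0$.
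\end{enumerate}
\end{prp}
\begin{proof}
The matrix $K_q(w)$ maps into $\V_q$, and its limit maps onto $\V_q$. This gives (1).

In case (i), $K_l(w)=B(w)[\Lambda,\dots,U^{l-1}\Lambda]$. Take $h=[\Lambda,\dots,U^{\kappa-1}\Lambda]f^0$ from the definition of $\kappa(t)$, normalized by $h(t)=1$. Then $f(w)=f^0/b(w;d(t))$ and $\psi(w)=B(w)^{-1}\psi$ have the required properties.

In case (ii) the limit of $K_\kappa$ has a right inverse $K^+$, and the limit of $K=K_{\kappa-1}$ has a left inverse $K^-$. Take $h=e_t$ and
\[
f(w)=K^+(K_\kappa(w)K^+)^{-1}e_t,\qquad \psi(w)\T=\psi\T B_0^{-1}\big[I-K(w)(K^-K(w))^{-1}K^-\big].\qedhere
\]
\end{proof}

We start with part (a). Let $p$ be unbiased and put $F=p\T A$ and $G=p\T h$, so that $G=1$ at $w=0$. The space $\V_q$ is spanned by real vectors. Projecting the coefficients of $p$ orthogonally onto it therefore changes neither $F$ nor $G$, and does not increase $Q$. We replace $p$ by this projection and write $Q=Q(p)$. We first need a crude bound on $p$.

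\begin{prp}\label{prp:crude}
If $p$ has degree less than $n$ and coefficients in $\V_q$, then $\|p\|:=\max_{|z|=1}|p(z)|\le e^{C\ell}Q(p)^{1/2}$.
\end{prp}
\begin{proof}
If $\ell=\ln(n/\eta)$, then $\|p\|\le\sqrt n\,Q^{1/2}/\eta\le e^\ell Q^{1/2}$.

Let $\ell=n$. Fix a closed disc $D\subset\Omega\cap\{|\arg w|<\pi/2\}$. As a function of $z$, $F$ belongs to the Hardy space $H^2$, so $|F|\le CQ^{1/2}$ on $D$. On any compact part of the surface $0<|w|<1$ we have $|F|\le C^n\|p\|$, because $|p(z)|\le\max(1,|z|)^n\|p\|$. By the two constants theorem there is $\omega\in(0,1)$ such that
\[
|F|\le C^nQ^{\omega/2}\|p\|^{1-\omega}\qquad\text{on the discs } De^{2\pi ik},\quad 0\le k<q .
\]
Since $p$ is single-valued, Proposition \ref{prp:sec}(1) gives the same bound for $|p|$ on $D$, with another $C$. A polynomial of degree less than $n$ satisfies $\|p\|\le C^n\max_D|p|$. Hence $\|p\|^\omega\le C^nQ^{\omega/2}$.
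\end{proof}

Put $\rho_n=\rho\ell/n$. Since $\ell\ge\ln n\ge1$, Proposition \ref{prp:crude} gives a constant $C_1$ such that
\begin{equation}\label{eq:circ}
|F(w)|+|G(w)|\le e^{C_1\ell}Q^{1/2}\qquad\text{for } w\in\Omega,\ |w|=\rho_n .
\end{equation}
Define $N$ by $(N\rho_n)^{1/\alpha}\sin(\pi/(8\alpha))=3C_1\ell$, so that $N\asymp n\ell^{\alpha-1}$. Put
\[
W(x)=e^{2C_1\ell x^2/\rho_n^2},\qquad H(u)=1-\big(1-e^{-(Nu)^{1/\alpha}}\big)^\alpha,\qquad \tilde H(x)=\frac{H(xe^{i\pi})-H(xe^{-i\pi})}{2\pi i}.
\]
For $|\arg u|\le\alpha\pi/2$ we have $|H(u)-1|\le N|u|$ and $|H(u)|\le C\exp(-\re(Nu)^{1/\alpha})$. Therefore
\begin{align}
|\tilde H(x)|&\le C\min(1,N|x|)&&\text{if } |\arg x|\le(\kappa-3/2)\pi,\label{eq:H1}\\
|H(u)|&\le Ce^{-3C_1\ell}&&\text{if } |u|=\rho_n,\ |\arg u|\le\alpha\pi/2-\pi/8.\label{eq:H2}
\end{align}
The function $\tilde G(x)=W(x)G(xe^{-i\pi(\kappa-1)})$ is entire, and $\tilde G(0)=1$. Apply Cauchy's theorem to $H(u)\tilde G(-u)/u$ in the disc $|u|<\rho_n$ slit along the negative axis. After division by $2\pi i$, a vanishing circle around the origin contributes $-1$. The outer circle contributes $O(Q^{1/2})$ by \eqref{eq:circ} and \eqref{eq:H2}. We obtain
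\begin{equation}\label{eq:rep}
1=-\int_0^{\rho_n}\tilde H(x)\tilde G(x)\frac{\mathrm dx}x+O(Q^{1/2}).
\end{equation}

Let $f_0,\dots,f_{\kappa-1}$ be the blocks of $f$. Proposition \ref{prp:sec}(2) says that $G(w)=w^\delta\sum_kF(we^{2\pi ik})f_k(w)$. Up to a factor of modulus one, the integral in \eqref{eq:rep} is thus the sum over $0\le k<\kappa$ of
\[
\int_0^{\rho_n}\tilde H(x)W(x)F(xe^{i\varphi_k})f_k(xe^{-i\pi(\kappa-1)})\,x^{\delta-1}\,\mathrm dx,\qquad \varphi_k=(2k-\kappa+1)\pi .
\]
Put $\vartheta_k=\pi/2-\varphi_k$ if $\varphi_k\ge0$, and $\vartheta_k=-\pi/2-\varphi_k$ otherwise. Then $|\vartheta_k|\le(\kappa-3/2)\pi$. In the $k$th integral we rotate the segment of integration to $\arg x=\vartheta_k$. The integrand is $O(|x|^{\delta-\delta_+})$ at zero, so the only additional term is an arc of the circle $|x|=\rho_n$.

On the part of this arc within angle $\pi/8$ of $\vartheta_k$ we have $|W|\le e^{-C_1\ell}$, because $\vartheta_k$ is an odd multiple of $\pi/2$. On the rest of it, $|\tilde HW|\le Ce^{-C_1\ell}$ by \eqref{eq:H2}. By \eqref{eq:circ} the arc contributes $O(Q^{1/2})$.

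On the rotated segment $|W|\le1$, and $F$ is evaluated on the unit circle. By \eqref{eq:H1} and the Cauchy--Schwarz inequality,
\[
1\le CQ^{1/2}+CQ^{1/2}\Big(\int_0^\infty\min(1,N\theta)^2\,\theta^{2\delta-2}\,\mathrm d\theta\Big)^{1/2}\le CQ^{1/2}N^{1/2-\delta}.
\]
Since $2\delta-1=1-2d(t)$, this proves part (a).

We turn to part (b). Let $\tau\in(0,\delta_-)$ be a small constant to be chosen later. From now on put
\[
L=\lceil\tau\ell\rceil,\qquad N=\tau nL^{\alpha-1}\asymp n\ell^{\alpha-1},\qquad \chi(x)=\min(x^{-\delta_+},x^{\delta_+-1}).
\]
For all large $n$ we shall construct an unbiased $p$ such that
\begin{equation}\label{eq:goal}
\big(|p\T A|+\eta|p|\big)(e^{i\theta})\le CN^\delta\chi(N|\theta|),\qquad 0<|\theta|\le\pi .
\end{equation}
Since $\chi\in L^2(0,\infty)$, this gives $Q(p)\le CN^{2\delta-1}$, as required. The sample mean covers the remaining values of $n$. The main step is to solve the problem near $w=0$ with a holomorphic function in place of a polynomial.

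\begin{prp}\label{prp:loc}
For all large $N$ there is a single-valued holomorphic function $P$ on the disc $|w|<\rho$, with values in $\C^q$, such that $P(0)=N^{-\delta}e_t$ and $|P(w)|\le C\exp(N^{1/\alpha})$ for $|w|\le\rho/2$. Moreover, for $w=i\theta$, $0<|\theta|\le\rho/2$,
\begin{equation}\label{eq:loc}
|P\T A|\le C\chi(N|\theta|),\qquad |P|\le CN^{-\delta_-}\chi(N|\theta|)\exp\big((N|\theta|)^{1/\alpha}\big).
\end{equation}
\end{prp}
\begin{proof}
Consider the sector $0<|u|\le\rho$, $-(2\kappa-2)\pi\le\arg u\le2\pi$, which covers the disc $\kappa$ times. On it put $y=(Nue^{i\pi(\kappa-2)})^{1/\alpha}$. Then $|\arg y|\le\kappa\pi/\alpha$, with equality on the two edges, and $\pi/2<\kappa\pi/\alpha\le2\pi/3$. In particular $|1+y|^\alpha\ge c(1+N|u|)$.

For $\psi\in\mathcal N$ and $0<\beta\le1$ define
\[
\Phi(u)=\frac{e^{\beta y}}{(1+y)^\alpha}\,u^\Delta\psi(u),\qquad P(w)=\frac1{2\pi i}\int\frac{\Phi(u)}{u-w}\,\mathrm du .
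\]
The integral is taken counterclockwise along the outer arc of the sector, and in the denominator $u$ is projected to $\C$. The function $P$ is holomorphic in the disc, takes values in $\mathcal W$, and satisfies the stated bound for $|w|\le\rho/2$. For $w=i\theta$ the residue theorem gives
\[
P(w)=\sum_u\Phi(u)+R(w),\qquad R(w)=\frac1{2\pi i}\int_0^\rho\frac{\Phi(xe^{2\pi i})-\Phi(xe^{-(2\kappa-2)\pi i})}{x-w}\,\mathrm dx,
\]
where the sum is over the $\kappa$ points of the sector that lie above $w$. In the same way $P(0)=R(0)$. Since $\re y\le-c(Nx)^{1/\alpha}$ on the edges,
\[
|N^\Delta R(i\theta)|\le C\int_0^\infty\frac{x^{\delta_-}+x^{\delta_+}}{x+N|\theta|}\,e^{-cx^{1/\alpha}}\,\mathrm dx\le\frac C{1+N|\theta|}.
\]
As $A(w)=N^\Delta(Nw)^{-\Delta}B(w)\Lambda$, it follows that $|R\T A|\le C\chi(N|\theta|)$. The second bound in \eqref{eq:loc} follows from the estimate of $R$ and the definition of $\Phi$.

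The points above $w$ include $u=we^{-2\pi ik}$, $0\le k\le\kappa-2$. For these, $\Phi(u)\T A(w)=0$ by Proposition \ref{prp:sec}(3). The remaining point has argument $\pi/2-(2\kappa-2)\pi$ if $\theta>0$, and $3\pi/2$ if $\theta<0$. In both cases $y$ is purely imaginary there, so $|\Phi(u)\T A(w)|\le C/(1+N|\theta|)$. Thus all the exponentially large terms are annihilated, and the first bound in \eqref{eq:loc} holds.

It remains to adjust the value at zero. By dominated convergence, as $N\to\infty$,
\[
N^\Delta P(0)\to\alpha e^{-i\pi(\kappa-2)\Delta}g(\beta,\Delta)B_0^{-1}\psi,\qquad g(\beta,\lambda)=\frac1{2\pi i}\int\frac{e^{\beta y}y^{\alpha\lambda-1}}{(1+y)^\alpha}\,\mathrm dy .
\]
Here the contour comes in along $\arg y=-\kappa\pi/\alpha$ and leaves along $\arg y=\kappa\pi/\alpha$. Substitute $y/\beta$ for $y$ and move the contour to the right of the origin. Hankel's formula then gives
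\[
g(\beta,\lambda)\sim\frac{\beta^{\alpha(1-\lambda)}}{\Gamma(1+\alpha(1-\lambda))}\qquad\text{as }\beta\to0 .
\]
So the functions $g(\cdot,\lambda)$, for the distinct eigenvalues $\lambda$ of $\Delta$, are linearly independent on $(0,1]$. Consequently the limits of $N^\Delta P(0)$ span $\mathcal W$ as $\beta$ and $\psi$ vary.

Fix finitely many pairs $(\beta,\psi)$ whose limits form a basis of $\mathcal W$. The vectors $N^\Delta P(0)$ themselves lie in $\mathcal W$, and so does $e_t$. For large $N$, a combination of the corresponding functions $P$ with bounded coefficients therefore satisfies $N^\Delta P(0)=e_t$.
\end{proof}

To control the noise we multiply $P$ by
\[
M(w)=\prod_{j>L}\frac{\sinh(eNj^{-\alpha}w)}{eNj^{-\alpha}w}.
\]
We have $M(0)=1$ and $|M(w)|\le\exp(eNL^{1-\alpha}|w|)=\exp(e\tau n|w|)$. At $w=i\theta$ every factor has modulus at most one, and those with $j\le(N|\theta|)^{1/\alpha}$ have modulus at most $1/e$. Hence
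\[
|M(i\theta)|\le\min\big\{1,\exp\big(L+1-(N|\theta|)^{1/\alpha}\big)\big\}.
\]
Also $\eta e^LN^{-\delta_-}\le C(\eta/n)^{\delta_-}e^{\tau\ell}\le C$, because $\eta/n\le e^{-\ell}$. By \eqref{eq:loc}, the function $\tilde P=N^\delta MP$ satisfies the bound \eqref{eq:goal} for $|\theta|\le\rho/2$, and $\tilde P(0)=e_t$. For large $n$ we have $N^{1/\alpha}\le2\tau n$, and so $|\tilde P|\le e^{5\tau n}$ for $|w|\le\rho/2$.

Finally we replace $\tilde P$ by a polynomial. As a function of $z$ it is holomorphic and bounded by $e^{5\tau n}$ for $|1-z|\le\rho/4$. Let $T$ be its Taylor polynomial at $z=1$ of degree $k=\lfloor\tau'n\rfloor$, where $0<\tau'<1/2$. Put
\[
p(z)=\Big(\frac{1+z}2\Big)^{\lfloor n/2\rfloor}T(z).
\]
Then $p$ has degree less than $n$ and $p(1)=e_t$. On the unit circle, Cauchy's estimates give
\begin{align*}
|T-\tilde P|&\le e^{5\tau n}2^{-k}&&\text{if } |1-z|\le\rho/8,\\
|p|&\le Ce^{5\tau n}(8/\rho)^ke^{-n\rho^2/1024}&&\text{if } |1-z|>\rho/8 .
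\end{align*}
Choose first $\tau'$ and then $\tau$ so small that both right-hand sides are $O(e^{-cn})$. The resulting error in \eqref{eq:goal} is at most $Ce^{-cn}|\theta|^{-\delta_+}$. It is absorbed by the right-hand side, because $N\le n^\alpha$. This proves part (b).

We come to part (c). By Proposition \ref{prp:tf}(iii), the matrix $A$ for coefficients (P) and loadings $\Lambda$ differs by a bounded function on the unit circle from the matrix $A$ for coefficients (F) and loadings $\Gamma(\Delta)\Lambda$. For fixed $\eta>0$ the two expressions $|p\T A|+\eta|p|$ are therefore comparable at every point, uniformly in $p$. The factor $\Gamma(\Delta)$ does not change $\kappa(t)$. So case (iii), together with \eqref{eq:goal}, follows from case (i).

Let $\hat m_n$ be given by the real parts of the coefficients of $p$. Its variance lies between $v_n(t)$ and $Q(p)$, and so has order $N^{2\delta-1}$. Its error is a sum of linear forms in the independent vectors $\xi_j$ and $\zeta_j$. The coefficients of these forms are the real parts of the Fourier coefficients of $p\T A$ and $\eta p$. By \eqref{eq:goal} they are bounded by
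\[
CN^\delta\int_0^\pi\chi(N\theta)\,\mathrm d\theta\le CN^{\delta+\delta_+-1}=o(N^{\delta-1/2}).
\]
Each of the two sequences is identically distributed with finite variance, so Lindeberg's condition holds. If $\kappa(t)=1$, the same argument applies to the sample mean, whose coefficients are $O(n^{-d(t)})$. This finishes the proof of Theorem \ref{thm:finite}.
\end{proof}

We now allow arbitrary $S$, with no restriction on the rank of the innovations.

\begin{thm}\label{thm:step}
Suppose that $\eta=0$, that $d$ takes exactly $J$ values $d_1,\dots,d_J$, and that $\E\varepsilon_0^2(t)>0$. Let $\mathcal E_j$ be the closed span of $\{\varepsilon_0(s):d(s)=d_j\}$. For coefficients (P) or (F):
\begin{enumerate}[(i)]
\item if $\varepsilon_0(t)\in\mathcal E_j$ for every $j$, then $v_n(t)\asymp n^{-(2J-1)(2d(t)-1)}$;
\item if $J=2$ and this condition fails, then $v_n(t)\asymp n^{-(2d(t)-1)}$.
\end{enumerate}
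\end{thm}

\begin{remark}
The condition in (i) holds if the innovations are continuous in mean square and $t$ lies in the closure of every level set. This covers the Wiener example of the introduction. The condition holds at every site if $S$ is an interval, the covariance is $e^{-(s-t)^2}$ and each level set has an interior point. In that case each function $s\mapsto\E Z\varepsilon_0(s)$ is analytic, so it vanishes identically if it vanishes on a level set.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:step}]
Part (ii) is Proposition \ref{prp:own}. For (i), put $\bar X_k(j)=\sum_{l\ge0}a_l(d_j)\varepsilon_{k-l}(t)$. Decompose each $\varepsilon_k(s)$ into a multiple of $\varepsilon_k(t)$ and an orthogonal remainder. For $d(s)=d_j$ this writes $X_k(s)$ as a multiple of $\bar X_k(j)$ plus a term $X_k'(s)$ orthogonal to all the variables $\bar X$.

By assumption $\bar X_k(j)$ is a limit of linear combinations of the $X_k(s)$, with coefficients that do not depend on $k$. Thus $\mathcal L_n$ is the orthogonal sum of the corresponding spaces for $\bar X$ and $X'$. Since $X_1(t)$ is one of the variables $\bar X_1(j)$, Proposition \ref{prp:dual} shows that $v_n(t)$ is the same as in the model $\bar X$. This model has $q=J$ and $r=1$, so Theorem \ref{thm:finite} and Remark \ref{rem:gen} apply.
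\end{proof}

\section{The optimal exponent for continuously varying memory}\label{sec:cont}

With finitely many sites, noise of fixed variance reduces the gain to a power of $\ln n$. We now show that a continuum of memory parameters restores a power of $n$.

Let $S=[0,1]$ and $I=d([0,1])$. In this section $s$ denotes a complex variable in the half-plane $\mathbb H=\{\re s>1/2\}$. Call a superharmonic function $u$ on $\mathbb H$ \emph{admissible} if
\[
u\ge0\qquad\text{and}\qquad u(x+l)\ge1-x\quad\text{for all } x\in I,\ l=1,2,\dots
\]
Let $\gamma(s)$ be the infimum of $u(s)$ over the admissible functions.

\begin{thm}\label{thm:cont}
Suppose that $d:[0,1]\to(1/2,1)$ is Lipschitz and not constant, and that $\varepsilon_k(t)=\sigma(t)\xi_k$, where $\E\xi_k^2=1$ and $\sigma$ is positive and Lipschitz. Suppose that $\eta>0$ is fixed and that $\zeta_0$ has covariance $e^{-|t-t'|}$. Then, for coefficients (P) or (F) and every $t\in[0,1]$, we have $\gamma(d(t))>0$ and
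\[
\lim_{n\to\infty}\frac{\ln v_n(t)}{\ln n}=-\min\{1,\ 2d(t)-1+2\gamma(d(t))\}.
\]
\end{thm}

\begin{proof}
We use standard potential theory, for which we refer to \cite{ran}. The set $I+1$ is a segment of positive length. By the minimum principle, every admissible function is at least $1-\max I$ times the harmonic measure of this segment in $\mathbb H\setminus(I+1)$. Hence $\gamma(d(t))>0$.

The reproducing kernel space of $\zeta_0$ is the Sobolev space $H^1[0,1]$, with an equivalent norm. Apply Proposition \ref{prp:dual} with $y_j=\E Z\xi_j$ and $h=\E ZY_k^0$. Up to constant factors, $v_n(t)$ is the supremum of $|h(t)|^2$ over functions $h$ and sequences $y$ such that
\begin{equation}\label{eq:con}
\sum_j|y_j|^2+\sum_{k=1}^n\|h-\sigma\cdot(x_k\circ d)\|_{H^1}^2\le1,\qquad\text{where } x_k(s)=\sum_{j\ge0}a_j(s)y_{k-j}.
\end{equation}
Complex values may be allowed, by passing to real and imaginary parts.

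Replacing (P) and $\sigma$ by (F) and $\Gamma(1-d)\sigma$ changes the left-hand side of \eqref{eq:con} by a bounded factor. This follows from Proposition \ref{prp:tf}(iii), Cauchy's estimate for the derivative in $d$, and Young's inequality. It is therefore enough to prove the upper bound for (F) and the lower bound for (P). Write $d_0=d(t)$.

We begin with the upper bound. Here $\sum_ja_j(s)z^j=(1-z)^{s-1}$. So $x_k$ is holomorphic in $\mathbb H$, and $x_k(s+1)=x_k(s)-x_{k-1}(s)$. Fix a non-negative smooth function $\phi\not\equiv0$ with compact support in $(0,1)$. Let $\phi_k$ be proportional to $\phi(k/n)$, with $\sum_k\phi_k=1$. For each $n$ take any pair $(h,y)$ satisfying \eqref{eq:con}, and put
\[
G_n(s)=n^{s-1/2}\sum_k\phi_kx_k(s).
\]
We have $|\sum_k\phi_ke^{ik\theta}|\le C_K(1+n|\theta|)^{-K}$ for every $K$ and $|\theta|\le\pi$. By Parseval's identity, the functions $G_n$ are therefore uniformly bounded on compact subsets of $\mathbb H$.

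By \eqref{eq:con}, for every $t'$ the vector $(x_k(d(t')))_{k\le n}$ is within a bounded Euclidean distance of the constant vector with entries $h(t')/\sigma(t')$. The $l$th difference of $(\phi_k)$ has norm $O(n^{-l-1/2})$. For $l\ge1$ it sums to zero, and for large $n$ it is supported in $\{1,\dots,n\}$. Summation by parts gives
\begin{equation}\label{eq:small}
|G_n(x+l)|\le C_l\,n^{x-1}\quad(x\in I,\ l\ge1),\qquad |h(t)|\le Cn^{1/2-d_0}|G_n(d_0)|+Cn^{-1/2}.
\end{equation}

Let $u$ be the upper semicontinuous regularization of $\limsup_n\ln|G_n|/\ln n$. Then $u\le0$, and $u$ is subharmonic or identically $-\infty$. Fix $x\in I$ and $l\ge1$. In a small disc of radius $\tau$ around $x+l$, the two constants theorem and \eqref{eq:small} bound the upper limit by $(x-1+\tau)\omega$. Here $\omega$ is the harmonic measure of the part of $I+l$ in the disc, extended by $1$ on that part.

Every point of a segment is regular for the Dirichlet problem, so $\omega$ tends to $1$ at $x+l$. Letting $\tau\to0$ gives $u(x+l)\le x-1$. Hence $-u$ is admissible or identically $+\infty$, and $|G_n(d_0)|\le n^{-\gamma(d_0)+o(1)}$. The second inequality in \eqref{eq:small} now gives the upper bound.

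We turn to the lower bound. The choice $y=0$, $h=cn^{-1/2}$ gives $v_n(t)\ge c/n$. For the other term, fix $\tau>0$, an integer $J\ge1/\tau$ and an admissible $u$ with $u(d_0)<\gamma(d_0)+\tau$. We claim that there are a finite Blaschke product $B$ of $\mathbb H$ and $M>0$ such that
\begin{equation}\label{eq:bl}
|B(x+l)|<e^{M(x-1+\tau)}\quad(x\in I,\ 1\le l\le J),\qquad |B(d_0)|>e^{-M(\gamma(d_0)+2\tau)}.
\end{equation}
Let $g(s,s')=\ln|(s+\overline{s'}-1)/(s-s')|$ be the Green function of $\mathbb H$. For large $C$, the function $\min\{u,Cg(\cdot,1)\}$ is still at least $1-x$ at the points $x+l$ in \eqref{eq:bl}. Its greatest harmonic minorant is zero, so it is a Green potential $\int g(\cdot,s')\,\nu(\mathrm ds')$. It is finite at $d_0$, so $\nu\{d_0\}=0$.

By monotone convergence and compactness, there are $T<\infty$ and a compact set $K\subset\mathbb H\setminus\{d_0\}$ such that $\int_K\min(g,T)\,\mathrm d\nu$ exceeds $1-x-\tau$ at all these points $x+l$. Approximate the restriction of $\nu$ to $K$ weakly by measures that put mass $1/M$ at each of finitely many points of $K$, with repetitions allowed. The truncated potentials converge uniformly on compact sets, and $g(d_0,\cdot)$ is continuous on $K$. For a sufficiently close approximation, the Blaschke product with these zeros satisfies \eqref{eq:bl}.

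Put $\Theta=B^{\lceil(\ln n)/M\rceil}$ and $R=\lceil n^{1+\tau}\rceil$. By \eqref{eq:bl} and continuity there is a fixed complex neighbourhood $I'\subset\mathbb H\cap\{|s|<1\}$ of $I$ such that
\[
|\Theta(s+l)|\le n^{\re s-1+\tau}\qquad(s\in I',\ 1\le l\le J).
\]
By the Paley--Wiener theorem there is $f\in L^2(R,\infty)$ of norm one such that
\[
h_0(s):=R^{1/2-s}\,\frac{\Theta(s)}s=\int_R^\infty\lambda^{-s}f(\lambda)\,\mathrm d\lambda,\qquad s\in\mathbb H .
\]
Let $y_{-j}=\int_j^{j+1}f$ for $j\ge R$, and let all other terms of $y$ be zero. Then $\sum|y_j|^2\le1$. Uniformly in $s\in I'$ and $1\le k\le n$,
\[
x_k(s)=\int_R^\infty(k+\lambda)^{-s}f(\lambda)\,\mathrm d\lambda+O(n^{-1})=\sum_{l\ge0}\binom{-s}l k^lh_0(s+l)+O(n^{-1}).
\]
The binomial coefficients have modulus at most one. Each term with $1\le l\le J$ is at most $n^{-\tau}n^{1/2-\re s}n^{\re s-1+\tau}=n^{-1/2}$ in modulus. The terms with $l>J$ are at most $n^{-\tau l}$, and their sum is $O(n^{-1})$.

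Hence $|x_k-h_0|\le Cn^{-1/2}$ on $I'$. By Cauchy's estimate the derivative satisfies the same bound on $I$. So $h=\sigma\cdot(h_0\circ d)$ and $y$ satisfy \eqref{eq:con} after division by a constant, and
\[
v_n(t)\ge c|h_0(d_0)|^2\ge c\,n^{(1+\tau)(1-2d_0)-2\gamma(d_0)-4\tau}.
\]
Since $\tau$ is arbitrary, the theorem follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{aden} R. K. Adenstedt. On large-sample estimation for the mean of a stationary random sequence. \emph{Ann. Statist.} 2:1095--1107, 1974.
\bibitem{beran} J. Beran. \emph{Statistics for Long-Memory Processes}. Chapman \& Hall, 1994.
\bibitem{clp} W. Cao, A. Lindquist and G. Picci. Modeling of low rank time series. arXiv:2109.11814.
\bibitem{cr13} V. Characiejus and A. Ra\v ckauskas. The central limit theorem for a sequence of random processes with space varying long memory. \emph{Lith. Math. J.} 53:149--160, 2013.
\bibitem{cr14} V. Characiejus and A. Ra\v ckauskas. Operator self-similar processes and functional central limit theorems. \emph{Stochastic Process. Appl.} 124:2605--2627, 2014.
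\bibitem{don} D. L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22:238--270, 1994.
\bibitem{duker} M.-C. D\"uker. Limit theorems for Hilbert space-valued linear processes under long range dependence. \emph{Stochastic Process. Appl.} 128:1439--1465, 2018.
\bibitem{dr} A. Durand and F. Roueff. Hilbert space-valued fractionally integrated autoregressive moving average processes with long memory operators. arXiv:2010.04399.
\bibitem{gin} M. S. Ginovyan. Asymptotic behavior of the variance of the BLUE for the mean of stationary processes. arXiv:2604.17705.
\bibitem{ing} A. E. Ingham. A note on Fourier transforms. \emph{J. London Math. Soc.} 9:29--32, 1934.
\bibitem{ns} E. M. Nikishin and V. N. Sorokin. \emph{Rational Approximations and Orthogonality}. American Mathematical Society, 1991.
\bibitem{nist} F. W. J. Olver et al., editors. \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.
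\bibitem{rs} A. Ra\v ckauskas and C. Suquet. Operator fractional Brownian motion as limit of polygonal lines processes in Hilbert space. \emph{Stoch. Dyn.} 11:49--70, 2011.
\bibitem{ran} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{st} A. Samarov and M. S. Taqqu. On the efficiency of the sample mean in long-memory noise. \emph{J. Time Ser. Anal.} 9:191--200, 1988.
\bibitem{tref} L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. \emph{BIT} 60:901--915, 2020.
\end{thebibliography}

\end{document}
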